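\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round,semicolon]{natbib}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\hyp}{\ell_{\mathrm{hyp}}}

\title{Exact Thresholds and Optimal Losses\\ for Retraining in Performative Prediction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Repeated risk minimization (RRM) retrains a model on data that its own predictions have shifted. Mofakhami, Mitliagkas and Gidel proved that RRM converges over convex function classes when $C\epsilon<\gamma^2/M^2$. Here $\epsilon$ is the $\chi^2$ sensitivity of the data to the predictions, $C$ is a norm ratio, and $\gamma$ and $M$ bound the curvature and gradient of the loss. We determine how far this condition can be improved. For every smooth loss with positive curvature and every smooth invertible output layer, we find the exact threshold $\tau$ on $C\epsilon$. Below it, retraining is a contraction on every instance. Above it, RRM can oscillate on five data points, and there are instances with no approximately stable predictor. We then optimize over the loss. For labels of diameter $\Delta$, squared error has $\tau=1/\Delta^2$ and no proper loss exceeds $4/\Delta^2$. We construct a loss that attains $4/\Delta^2$ for every centrally symmetric label set, in every dimension. For binary labels, it tolerates four times the sensitivity that either squared error or cross-entropy does.
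\end{abstract}

\section{INTRODUCTION}

A deployed predictor often changes the population it describes. Borrowers react to credit scores, and users rewrite posts that a filter has rejected. \emph{Performative prediction} \citep{perdomo} models this feedback and asks when retraining settles on a model that is optimal for the data it induces. \citet{mofakhami} brought neural networks into this theory by measuring sensitivity in terms of predictions rather than parameters.

In their formulation, the assumptions on the population do not involve the loss, so the learner is free to choose it. This raises two questions. How much feedback does a given loss tolerate? Which loss tolerates the most?

A small example shows that the choice matters. Take two equally likely features $x=\pm1$, both with label $1$, and the predictions $u+\theta x$, where $u\in(0,1)$ is fixed. Moving the two masses to $(1\pm\xi)/2$ is a shift of $\chi^2$ divergence $\xi^2$. To first order, it moves the optimal $\theta$ by $\xi\,|\ell'(u,1)|/\ell''(u,1)$. This ratio is $1-u$ for squared error and $u$ for cross-entropy, so each has worst case $1$. On the other hand, tracking the bias of a nearly fair coin only forces a response of $1/2$. We show that there is a loss whose response never exceeds $1/2$, for any convex class and any shift.

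\subsection{Background}

Deploying a prediction function $f$ induces a distribution $\D(f)$ over pairs $z=(x,y)$. \citet{mofakhami} assume that
\[
\chi^2(\D(f'),\D(f))\le\epsilon\|f-f'\|^2,
\]
where $\|\cdot\|$ is the $L^2$ norm of a base distribution. They also assume that this squared norm is at most $C$ times its counterpart under any induced distribution. Suppose that the class is convex and that the loss is $\gamma$-strongly convex in the prediction, with gradient norm at most $M$. Their Theorem~2(a) states that retraining is then Lipschitz with constant $\sqrt{C\epsilon}\,M/\gamma$. For squared error with binary labels and predictions in $[0,1]$, this gives convergence when $C\epsilon<1$.

\subsection{Our contributions}

We replace $\gamma^2/M^2$ by a quantity that is sharp for each loss separately, and then maximize that quantity. A loss is \emph{proper} if its expectation is minimized by predicting the mean label.

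\begin{theorem}[Informal]
RRM with the loss $\ell$ converges on all instances if $C\epsilon<\tau$, and fails on some instance if $C\epsilon>\tau$, where
\[
\tau=\sup\bigl\{4\alpha\beta:\ \alpha,\beta\ge0,\ \ \nabla^2\ell\succeq\alpha I+\beta\,\nabla\ell\,\nabla\ell^\top\text{ everywhere}\bigr\}.
\]
For labels in the unit ball of $\R^d$, squared error has $\tau=1/4$. The largest threshold of any proper loss is $1$, and it is attained by
\[
\hyp(u,y)=\frac{3-\ip uy}{\sqrt{1-|u|^2/3}}.
\]
\end{theorem}

The formal statements are Theorems~\ref{thm:main} and~\ref{thm:opt}. They also cover classes that are convex before an output layer such as a sigmoid. Table~\ref{tab} lists the resulting thresholds. For three or more classes, we determine the best threshold only up to a factor $3/2$.

\begin{table}[t]
\centering
\begin{tabular}{llll}
\toprule
Labels & Class is convex in & Loss & Threshold on $C\epsilon$\\
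\midrule
$\{0,1\}$ & probabilities & squared error & $1$\\
 & & cross-entropy & $1$\\
 & & best proper loss & $4$\\
\midrule
unit ball of $\R^d$ & predictions & squared error & $1/4$\\
 & & best proper loss & $1$\\
\midrule
$k\ge3$ classes & probabilities & squared error & $1/2$\\
 & & best proper loss & between $4/3$ and $2$\\
\midrule
$\{0,1\}$ & logits in $(-B,B)$ & cross-entropy & $(16+o(1))e^{-B}$\\
 & & any proper loss & $O(1/B)$\\
\bottomrule
\end{tabular}
\caption{Thresholds for the convergence of RRM. The asymptotics are for $B\to\infty$.}
\label{tab}
\end{table}

\subsection{Related work}

The closest work is that of \citet{khorsandi}. Under a variant of the $\chi^2$ assumption, they show that the rate expressed through $M/\gamma$ is attained on some problem instance. That is a worst case over losses, and it leaves open the threshold of a given loss. They also enlarge the admissible range of $\epsilon$ by a factor $4/3$ by training on the last two datasets. Our lower bound holds for each loss, and our change of loss gains a factor $4$ using only the latest dataset. No analysis through $M/\gamma$ can detect this gain (Remark~\ref{rem:blind}).

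\citet{anagnostides} show that, in finite dimensions, stable points are hard to compute just above the contraction threshold. In proving Theorem~\ref{thm:main}(c) we average a map with the identity, as they do, and combine this with a theorem of \citet{lin}. \citet{farinaA,farinaB} obtain stability for randomized mixtures of models, whereas we study a single predictor. \citet{hardt} analyzes retraining under strong but structured feedback. \citet{oesterheld} design scoring rules for performative forecasts with a different goal, which is to make the score-maximizing report nearly accurate.

Our curvature condition combines strong convexity with exp-concavity \citep{hak}. In metric geometry it is known as $(K,N)$-convexity \citep{eks}. \citet{kamalaruban} characterize exp-concave proper losses and show that, after normalization, the log loss is the most exp-concave binary one. The joint condition leads to a different optimum. Our hard instances rest on the classical influence function of an $M$-estimator \citep{hampel}. The exponential dependence on $B$ in Table~\ref{tab} parallels the lower bounds for logistic regression of \citet{hkl}.

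The losses we use belong to known families. The loss $\hyp$ is a Bregman loss whose generator is a rescaling of $-\sqrt{1-|u|^2}$, a standard Legendre function \citep{bauschke}. The arcsine loss of Section~\ref{sec:more} is in the Beta family of \citet{buja}. What is new is the choice of scale and the proof of their thresholds.

\section{FRAMEWORK AND MAIN RESULTS}

Labels lie in a compact set $\Y\subset\R^d$ with at least two points, and $|\cdot|$ is the Euclidean norm. A model computes a score $h(x)\in U$ and predicts $f_h(x)=\sigma(h(x))$. The set $U$ is a relatively open convex subset of a Euclidean space, with direction space $V=\operatorname{span}(U-U)\ne\{0\}$. The \emph{output layer} $\sigma:U\to\R^d$ is injective and $C^1$, with injective derivative. All derivatives are taken along $V$. The case $\sigma=\mathrm{id}$ is the convex setting of \citet{mofakhami}.

An \emph{instance} consists of three objects:
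\begin{itemize}
\item a base distribution $p$ on a feature space $\X$;
\item a convex class $\cH$ of measurable functions $\X\to U$, each taking values in some compact subset of $U$;
\item a distribution $\D(h)$ on $\X\times\Y$ for each $h\in\cH$.
\end{itemize}
The loss is not part of the instance. We write $\F=\{f_h:h\in\cH\}$ and $\|f\|^2=\E_p|f(x)|^2$.

\begin{definition}[RRM and stability]
For a loss $\ell:U\times\Y\to\R$, let
\[
G(h)=\argmin_{g\in\cH}\ \E_{(x,y)\sim\D(h)}\,\ell(g(x),y).
\]
RRM is the iteration $h_{t+1}\in G(h_t)$. A model $h$ is performatively stable if $h\in G(h)$.
\end{definition}

\subsection{Assumptions}

The first two assumptions are those of \citet{mofakhami}. We call an instance that satisfies them a \emph{$(C,\epsilon)$-instance}. For distributions with densities $q'$ and $q$, the $\chi^2$ divergence is $\int(q'-q)^2/q$.

\begin{assumption}[A1, sensitivity]
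For all $h,h'\in\cH$, $\ \chi^2(\D(h'),\D(h))\le\epsilon\|f_h-f_{h'}\|^2$.
\end{assumption}

\begin{assumption}[A2, bounded norm ratio]
For all $h,h',h^*\in\cH$,
\[
\|f_h-f_{h'}\|^2\le C\,\E_{\D(h^*)}|f_h(x)-f_{h'}(x)|^2.
\]
\end{assumption}

We place no uniform bound on the curvature or the gradient of the loss. Every loss in this paper is assumed to satisfy the following condition.

\begin{assumption}[A3, regular loss]
The loss $\ell(u,y)$ is twice differentiable in $u$. The functions $\ell$, $\nabla\ell$ and $\nabla^2\ell$ are continuous on $U\times\Y$, and $\nabla^2\ell$ is positive definite on $V$.
\end{assumption}

For a triple $\omega=(u,y,v)\in U\times\Y\times V$, put
\[
N(\omega)=|D\sigma(u)v|^2,\qquad S(\omega)=\ip{\nabla\ell(u,y)}{v}^2,\qquad K(\omega)=v^\top\nabla^2\ell(u,y)\,v.
\]

\begin{definition}[Threshold]
A pair $\alpha,\beta\ge0$ is \emph{admissible} if
\begin{equation}\label{eq:adm}
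K(\omega)\ge\alpha N(\omega)+\beta S(\omega)\quad\text{for all }\omega.
\end{equation}
The \emph{threshold} $\tau=\tau(\ell,\sigma)$ is the supremum of $4\alpha\beta$ over admissible pairs.
\end{definition}

The threshold is finite, since $K\ge2\sqrt{\alpha\beta NS}$ and some triple has $NS>0$. If $\sigma=\mathrm{id}$ and $\ell$ is $\gamma$-strongly convex with $|\nabla\ell|\le M$, then $(\gamma/2,\gamma/(2M^2))$ is admissible. Hence $\tau\ge\gamma^2/M^2$.

\subsection{Convergence and divergence of RRM}

Part (a) of the next theorem is a convergence guarantee. Part (b) shows that its rate is exact. Part (c) shows that the same threshold governs whether a stable predictor must exist.

\begin{theorem}\label{thm:main}
Fix a loss and an output layer. Let $C>1$, $\epsilon>0$ and $\rho=\sqrt{C\epsilon/\tau}\in(0,\infty]$.

\smallskip\noindent
(a) Suppose $\tau>0$. On every $(C,\epsilon)$-instance, all $g\in G(h)$ and $g'\in G(h')$ satisfy
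\[
\|f_g-f_{g'}\|\le\rho\,\|f_h-f_{h'}\|.
\]
If $\rho<1$, $\F$ is closed in $L^2(p)$ and risk minimizers exist, then there is a stable predictor $f_{\mathrm{PS}}$, unique in $L^2(p)$, and $\|f_{h_t}-f_{\mathrm{PS}}\|\le\rho^t\|f_{h_0}-f_{\mathrm{PS}}\|$.

\smallskip\noindent
(b) Let $0<r<\rho$. There are a base distribution on five points and a class $\{h_\theta:|\theta|\le\delta\}$, affine in $\theta$, with the following properties. The distance $\|f_{h_\theta}-f_{h_{\theta'}}\|$ is within constant factors of $|\theta-\theta'|$. For every $r$-Lipschitz map $T:[-\delta,\delta]\to[-\delta,\delta]$, some $(C,\epsilon)$-instance on this class has $G(h_\theta)=\{h_{T(\theta)}\}$ for all $\theta$.

\smallskip\noindent
(c) If $\rho>1$, there is a $(C,\epsilon)$-instance, with $\F$ closed and risk minimizers that exist and are unique up to null sets, such that
\[
\inf_{h\in\cH}\|f_h-f_{G(h)}\|>0.
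\]
\end{theorem}

In part (b), let $T(\theta)$ be $-r\theta$ clipped to $[-\delta,\delta]$. If $r<1$, RRM converges at rate exactly $r$. If $1<r<\rho$, then from every start other than $0$ it eventually alternates between $\pm\delta$ forever. The class is a model with frozen features and one trainable weight. The instances in (b) and (c) also satisfy the reverse norm inequality (A2$'$) of \citet{mofakhami}, with $c=1/2$.

\begin{proof}[Proof sketch]
For (a), we move from $g$ to $g'$ and from $\D(h)$ to $\D(h')$ at the same time. The slope of the risk in the direction $g'-g$ is nonnegative at the start and nonpositive at the end. Along the way, the term $\beta S$ in \eqref{eq:adm} absorbs the change of distribution at each data point, at a cost of $\chi^2/(4\beta)$ in total. The term $\alpha N$ then bounds the distance travelled.

For (b), Helly's theorem shows that two triples suffice to rule out any value above $\tau$. We use each triple twice, with directions $v$ and $-v$, so that $\theta=0$ is optimal. Moving mass between the copies then steers the minimizer at the lowest possible $\chi^2$ cost. For (c), we take a continuum of copies of this construction. Full proofs are in Section~\ref{app:main}.
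\end{proof}

\section{THE OPTIMAL LOSS}

A loss that ignores the labels is of no use, however stable it is. We therefore optimize over losses that estimate the right quantity.

\begin{definition}[Proper loss]
A loss is \emph{proper} for $\sigma$ if $u$ minimizes $\E_{y\sim\pi}\ell(\cdot,y)$ whenever $\pi$ is a finitely supported distribution on $\Y$ with mean $\sigma(u)$.
\end{definition}

Let $W$ be the relative interior of the convex hull of $\Y$, and let $\Delta$ be the diameter of $\Y$. Let the smallest ball containing $\Y$ have center $o$ and radius $R$. From now on, $\sigma=\mathrm{id}$ is taken on $U=W$.

\begin{theorem}\label{thm:opt}
\leavevmode

\noindent
(a) For $\sigma=\mathrm{id}$, the squared error $\frac12|u-y|^2$ has $\tau=1/\Delta^2$.

\smallskip\noindent
(b) For every diffeomorphism $\sigma:U\to W$, every proper loss has $\tau\le4/\Delta^2$.

\smallskip\noindent
(c) For $\sigma=\mathrm{id}$, the loss $\hyp\bigl(\frac{u-o}{R},\frac{y-o}{R}\bigr)$ is proper and has $\tau\ge1/R^2$.

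\smallskip\noindent
In particular, if $R=\Delta/2$, the largest threshold of a proper loss is exactly $4/\Delta^2$.
\end{theorem}

The proof is in Section~\ref{app:opt}. Its main step is the dimension-free inequality
\[
2\nabla^2\hyp\succeq I+\nabla\hyp\nabla\hyp^\top
\]
on the unit ball. We call $\hyp$ the \emph{hyperbolic loss}: up to a factor depending on $y$, it is the hyperbolic cosine of the distance from $u/\sqrt3$ to $y/\sqrt3$ in the Klein model.

The condition $R=\Delta/2$ holds for every centrally symmetric label set. Examples are binary labels, intervals, balls and the multilabel cube $\{0,1\}^d$. For an arbitrary label set, Jung's theorem gives $R<\Delta/\sqrt2$, so the hyperbolic loss always more than doubles the threshold of squared error.

For binary labels, $C>1$ and $1<C\epsilon<4$, Theorem~\ref{thm:main}(b) gives a five-point instance on which RRM with squared error oscillates. On the same instance, RRM with the hyperbolic loss converges linearly from every start.

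\begin{remark}\label{rem:blind}
For $\sigma=\mathrm{id}$, every proper loss that is $\gamma$-strongly convex with $|\nabla\ell|\le M$ has $\gamma^2/M^2\le1/\Delta^2$ (Section~\ref{app:opt}). The bound of \citet{mofakhami} is thus exact for squared error, and it ranks no proper loss higher.
\end{remark}

\section{CROSS-ENTROPY AND MULTICLASS LABELS}\label{sec:more}

Theorem~\ref{thm:main} applies to cross-entropy, whose gradient in the predicted probability is unbounded. The threshold depends on whether the class is convex in probabilities or in logits.

\begin{proposition}\label{prop:ce}
Let $\Y=\{0,1\}$. For $\sigma=\mathrm{id}$, cross-entropy has $\tau=1$. For the sigmoid $\sigma(u)=1/(1+e^{-u})$ on $U=(-B,B)$, cross-entropy has
\[
\frac{16e^{-B}}{(1+4e^{-B/2})^2}\le\tau\le16e^{-B},
\]
and every proper loss has $\tau\le(48+o(1))/B$ as $B\to\infty$.
\end{proposition}

So if no bound is placed on the logits, retraining the last layer of a sigmoid network can fail at arbitrarily small sensitivity, whichever regular proper loss is used.

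For one-hot labels with $k$ classes, $\Delta^2=2$. Squared error has threshold $1/2$, and no proper loss exceeds $2$. The hyperbolic loss achieves at least $k/(k-1)$. The following guarantee is stronger when $k\ge5$.

\begin{proposition}\label{prop:multi}
Let $\Y=\{e_1,\dots,e_k\}$, $\sigma=\mathrm{id}$ and $\varphi(t)=\arcsin\sqrt t-\sqrt{t(1-t)}$. The arcsine loss
\[
\ell(u,e_i)=\varphi(1-u_i)+\sum_{j\ne i}\varphi(u_j)
\]
is proper and has $\tau\ge4/3$ for every $k$.
\end{proposition}

Both propositions are proved in Section~\ref{app:props}.

\section{DISCUSSION AND FUTURE WORK}

Under $\chi^2$ sensitivity, one number determines the worst-case behavior of retraining with a given loss. It gives the exact linear rate, and it marks the point beyond which stable predictors may cease to exist. For centrally symmetric labels, the choice of a proper loss can enlarge the range of sensitivities in \citet{mofakhami} by a factor of four, and by no more.

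Our results concern exact population minimization over classes that are convex in the scores. They do not settle the boundary case $C\epsilon=\tau$. The gain comes from misspecification: if the class contains the conditional mean of every induced distribution, all regular proper losses produce the same iterates. When it does not, a change of loss can also change which predictor is stable.

The main open question is whether $4/\Delta^2$ is attainable for every label set. The first case is three classes. It would also be useful to know how the losses compare when each round uses a finite sample.

\section{SOCIETAL IMPACT}

This work is theoretical. A loss that stabilizes retraining does so by changing the weight given to different prediction errors, and this can move errors from one group to another. Stability does not imply accuracy or fairness, and those should be assessed separately.

\begin{thebibliography}{99}\small

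\bibitem[Anagnostides et~al.(2026)]{anagnostides}
I.~Anagnostides, R.~Chauhan, I.~Panageas, T.~Sandholm, and J.~Yan. On the computational complexity of performative prediction. arXiv:2601.20180, 2026.

\bibitem[Bauschke and Borwein(1997)]{bauschke}
H.~H. Bauschke and J.~M. Borwein. Legendre functions and the method of random Bregman projections. \emph{Journal of Convex Analysis}, 4, 1997.

\bibitem[Buja et~al.(2005)]{buja}
A.~Buja, W.~Stuetzle, and Y.~Shen. Loss functions for binary class probability estimation and classification: Structure and applications. Technical report, 2005.

\bibitem[Erbar et~al.(2015)]{eks}
M.~Erbar, K.~Kuwada, and K.-T. Sturm. On the equivalence of the entropic curvature-dimension condition and Bochner's inequality on metric measure spaces. \emph{Inventiones Mathematicae}, 201, 2015.

\bibitem[Farina and Perdomo(2026a)]{farinaA}
G.~Farina and J.~C. Perdomo. The stability of online algorithms in performative prediction. arXiv:2602.24207, 2026.

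\bibitem[Farina and Perdomo(2026b)]{farinaB}
G.~Farina and J.~C. Perdomo. Stabilizing performative feedback loops with minimal model deployments. arXiv:2609.14065, 2026.

\bibitem[Hampel(1974)]{hampel}
F.~R. Hampel. The influence curve and its role in robust estimation. \emph{Journal of the American Statistical Association}, 69, 1974.

\bibitem[Hardt(2026)]{hardt}
M.~Hardt. Retraining seeks stable signals. arXiv:2607.15623, 2026.

\bibitem[Hazan et~al.(2007)]{hak}
E.~Hazan, A.~Agarwal, and S.~Kale. Logarithmic regret algorithms for online convex optimization. \emph{Machine Learning}, 69, 2007.

\bibitem[Hazan et~al.(2014)]{hkl}
E.~Hazan, T.~Koren, and K.~Y. Levy. Logistic regression: Tight bounds for stochastic and online optimization. In \emph{COLT}, 2014.

\bibitem[Kamalaruban et~al.(2015)]{kamalaruban}
P.~Kamalaruban, R.~C. Williamson, and X.~Zhang. Exp-concavity of proper composite losses. In \emph{COLT}, 2015.

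\bibitem[Khorsandi et~al.(2025)]{khorsandi}
P.~Khorsandi, R.~Gupta, M.~Mofakhami, S.~Lacoste-Julien, and G.~Gidel. Tight lower bounds and improved convergence in performative prediction. In \emph{NeurIPS}, 2025. arXiv:2412.03671.

\bibitem[Lin and Sternfeld(1985)]{lin}
P.-K. Lin and Y.~Sternfeld. Convex sets with the Lipschitz fixed point property are compact. \emph{Proceedings of the American Mathematical Society}, 93, 1985.

\bibitem[Mofakhami et~al.(2023)]{mofakhami}
M.~Mofakhami, I.~Mitliagkas, and G.~Gidel. Performative prediction with neural networks. In \emph{AISTATS}, 2023. arXiv:2304.06879.

\bibitem[Oesterheld et~al.(2023)]{oesterheld}
C.~Oesterheld, J.~Treutlein, E.~Cooper, and R.~Hudson. Incentivizing honest performative predictions with proper scoring rules. In \emph{UAI}, 2023.

\bibitem[Perdomo et~al.(2020)]{perdomo}
J.~C. Perdomo, T.~Zrnic, C.~Mendler-D\"unner, and M.~Hardt. Performative prediction. In \emph{ICML}, 2020.

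\end{thebibliography}

\clearpage
\appendix
\begin{center}\Large\bf Supplementary Materials\end{center}

\section{PROOF OF THEOREMS}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\subsubsection{Part (a)}

Fix an admissible pair with $\alpha,\beta>0$. Let $P=\D(h)$ and $P'=\D(h')$. By A1, both $\chi^2$ divergences between them are finite. Their densities $q,q'$ with respect to $\mu=P+P'$ are therefore positive almost everywhere. For $t\in[0,1]$ and $z=(x,y)$, set
\[
q_t=(1-t)q+tq',\quad g_t=(1-t)g+tg',\quad \psi_z(t)=\ell(g_t(x),y),\quad n_t(x)=|\partial_t f_{g_t}(x)|^2.
\]
Every $g_t$ belongs to $\cH$, and all of them take values in one compact subset of $U$. Hence $\psi_z'$, $\psi_z''$ and $n_t$ are uniformly bounded, which justifies the exchanges of limits and integrals below.

Since $g$ is optimal under $P$ and $g'$ is optimal under $P'$,
\begin{equation}\label{eq:foc}
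\int q\,\psi_z'(0)\,d\mu\ \ge\ 0\ \ge\ \int q'\,\psi_z'(1)\,d\mu.
\end{equation}
Applying \eqref{eq:adm} to the triple $(g_t(x),y,g'(x)-g(x))$ gives $\psi_z''\ge\alpha n_t+\beta(\psi_z')^2$. Completing the square,
\begin{align*}
\frac{d}{dt}\bigl(q_t\psi_z'\bigr)
&=q_t\psi_z''+(q'-q)\psi_z'\\
&\ge\alpha q_tn_t+\beta q_t(\psi_z')^2+(q'-q)\psi_z'
\ \ge\ \alpha q_tn_t-\frac{(q'-q)^2}{4\beta q_t}.
\end{align*}
Integrate over $t$ and $z$, and use \eqref{eq:foc}. Since $1/q_t\le(1-t)/q+t/q'$, we obtain
\begin{equation}\label{eq:energy}
4\alpha\beta\int_0^1\!\!\int q_tn_t\,d\mu\,dt
\le\int_0^1\!\!\int\frac{(q'-q)^2}{q_t}\,d\mu\,dt
\le\frac{\chi^2(P',P)+\chi^2(P,P')}{2}
\le\epsilon\|f_h-f_{h'}\|^2.
\end{equation}

Now apply A2 to $g_t$ and $g_{t+s}$, divide by $s^2$, and let $s\to0$. This gives $\E_pn_t\le C\,\E_Pn_t$ and $\E_pn_t\le C\,\E_{P'}n_t$, so $\E_pn_t\le C\int q_tn_t\,d\mu$. By Cauchy--Schwarz and \eqref{eq:energy},
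\[
\|f_g-f_{g'}\|^2\le\int_0^1\E_pn_t\,dt\le\frac{C\epsilon}{4\alpha\beta}\|f_h-f_{h'}\|^2.
\]
Letting $4\alpha\beta\to\tau$ proves the inequality.

Under the additional hypotheses, $G$ induces a contraction of the complete metric space $\F\subset L^2(p)$. Let $f_h$ be its fixed point and take $g\in G(h)$. Then $\|f_g-f_h\|=0$, so $\D(g)=\D(h)$ by A1, and $g$ is stable. Uniqueness and the rate follow from the contraction property. \qed

\subsubsection{Part (b)}

We first show that two triples witness the threshold.

\begin{lemma}\label{lem:dual}
For every $t>\tau$ there are triples $\omega_1,\omega_2$ such that the averages $\bar N,\bar S,\bar K$ of $N,S,K$ over them are positive and satisfy $\bar K^2\le t\,\bar N\bar S$.
\end{lemma}

\begin{proof}
For each triple $\omega$ with $v\ne0$, we have $N(\omega),K(\omega)>0$. Consider the convex function
\[
\phi_\omega(\lambda)=\lambda N(\omega)+S(\omega)/\lambda-2K(\omega)/\sqrt t,\qquad\lambda>0.
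\]
The set $I_\omega=\{\phi_\omega\le0\}$ is a possibly empty interval, closed in $(0,\infty)$. No $\lambda$ lies in every $I_\omega$. Otherwise $(\alpha,\beta)=(\lambda\sqrt t/2,\ \sqrt t/(2\lambda))$ would be admissible, with $4\alpha\beta=t>\tau$.

By A3, some triple has $S>0$, and its interval is compact. Thus finitely many of the intervals have empty intersection. By Helly's theorem on the line, two of them, possibly equal, have empty intersection. Call their triples $\omega_1$ and $\omega_2$.

The set
\[
\{(a_1,a_2):\ a_1\ge\phi_{\omega_1}(\lambda)\text{ and }a_2\ge\phi_{\omega_2}(\lambda)\text{ for some }\lambda>0\}
\]
is convex and disjoint from the negative quadrant. A separating line gives weights $w_1,w_2\ge0$, summing to one, with $w_1\phi_{\omega_1}+w_2\phi_{\omega_2}\ge0$ everywhere. Replace $v_i$ by $\sqrt{2w_i}\,v_i$. Since $N,S,K$ are quadratic in $v$, we get $\bar K>0$ and
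\[
\lambda\bar N+\bar S/\lambda\ge2\bar K/\sqrt t\quad\text{for all }\lambda>0.
\]
The infimum of the left side is $2\sqrt{\bar N\bar S}$, which proves the lemma.
\end{proof}

Since $r^2\tau<C\epsilon$, we can choose $t>\tau$ and $C'\in(1,C)$ with $r^2t<C'\epsilon$. Take $\omega_i=(u_i,y_i,v_i)$ from Lemma~\ref{lem:dual}, and put $a_i=\ip{\nabla\ell(u_i,y_i)}{v_i}$.

\paragraph{The class.} The feature space $\X_0$ consists of four points $(i,s)\in\{1,2\}\times\{\pm1\}$ and a fifth point $*$. The label of $(i,s)$ is always $y_i$, and the label of $*$ is always $y_1$. Set
\[
p(i,s)=\tfrac18,\qquad p(*)=\tfrac12,\qquad h_\theta(i,s)=u_i+s\theta v_i,\qquad h_\theta(*)=u_1.
\]
For small $\delta$, the class $\{h_\theta:|\theta|\le\delta\}$ takes values in a compact subset of $U$.

\paragraph{The distributions.} For small $|\xi|$, define the probability distribution
\[
P_\xi(i,s)=\frac{1-s\xi a_i}{8C'},\qquad P_\xi(*)=1-\frac1{2C'}.
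\]
The risk of $h_\theta$ under $P_\xi$ is strictly convex in $\theta$, because some $v_i$ is nonzero. Its derivative is $(A_1(\theta)-\xi A_2(\theta))/(2C')$, where
\[
A_1(\theta)=\frac14\sum_{i,s}s\,\ip{\nabla\ell(u_i+s\theta v_i,y_i)}{v_i},\qquad
A_2(\theta)=\frac14\sum_{i,s}a_i\,\ip{\nabla\ell(u_i+s\theta v_i,y_i)}{v_i}.
\]
These functions are $C^1$, with $A_1(0)=0$, $A_1'(0)=\bar K$ and $A_2(0)=\bar S>0$. So $\xi(\theta)=A_1(\theta)/A_2(\theta)$ is $C^1$ near $0$, with $\xi(0)=0$ and $\xi'(0)=\bar K/\bar S$. Put $Q_\theta=P_{\xi(\theta)}$. By construction, $h_\theta$ is the unique risk minimizer under $Q_\theta$.

\paragraph{The assumptions.} As $\delta\to0$, uniformly over $\theta,\theta'\in[-\delta,\delta]$,
\begin{align*}
\chi^2(Q_{\theta'},Q_\theta)&=\sum_{i,s}\frac{a_i^2\,(\xi(\theta)-\xi(\theta'))^2}{8C'(1-s\xi(\theta)a_i)}=(1+o(1))\,\frac{\bar K^2}{2C'\bar S}\,(\theta-\theta')^2,\\
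\|f_{h_\theta}-f_{h_{\theta'}}\|^2&=(1+o(1))\,\frac{\bar N}{2}\,(\theta-\theta')^2.
\end{align*}
The ratio of the two leading constants is at most $t/C'<\epsilon/r^2$. For small enough $\delta$, there are therefore $b_1,b_2>0$ with $r^2b_1\le\epsilon b_2$ such that
\begin{equation}\label{eq:gadget}
\chi^2(Q_{\theta'},Q_\theta)\le b_1(\theta-\theta')^2,\qquad
b_2(\theta-\theta')^2\le\|f_{h_\theta}-f_{h_{\theta'}}\|^2\le2b_2(\theta-\theta')^2.
\end{equation}
Since $1<C'<C$, we may also assume that
\begin{equation}\label{eq:ratio}
p(x)/C\le Q_\theta(x)\le2p(x)\quad\text{for all }x\in\X_0\text{ and }|\theta|\le\delta.
\end{equation}

Given an $r$-Lipschitz map $T$, set $\D(h_\theta)=Q_{T(\theta)}$. Then \eqref{eq:gadget} gives A1, \eqref{eq:ratio} gives A2 and its reverse, and $G(h_\theta)=\{h_{T(\theta)}\}$. \qed

\subsubsection{Part (c)}

We use the following theorem of \citet{lin}: \emph{if a convex subset $\Theta$ of a normed space is not totally bounded, there is a Lipschitz map $T_0:\Theta\to\Theta$ with $\inf_{\vartheta\in\Theta}\|T_0\vartheta-\vartheta\|>0$.}

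Fix $r\in(1,\rho)$ and take the construction of part (b). Let $\Theta\subset L^2[0,1]$ be the set of functions with values in $[-\delta,\delta]$. It is closed and convex. It is not totally bounded, since it contains $\delta$ times each Rademacher function. Let $T_0$ be given by the theorem. For small $\lambda>0$, the map $T=(1-\lambda)\mathrm{id}+\lambda T_0$ is an $r$-Lipschitz map of $\Theta$ into itself, and $\inf_\vartheta\|T\vartheta-\vartheta\|_{L^2}>0$.

Take the feature space $[0,1]\times\X_0$, with the product of the uniform distribution and $p$ as base. For $\vartheta\in\Theta$, let $h_\vartheta(\zeta,x)=h_{\vartheta(\zeta)}(x)$. This class is convex. Define $\D(h_\vartheta)$ by drawing $\zeta$ uniformly and then drawing $(x,y)$ from $Q_{(T\vartheta)(\zeta)}$. Integrating \eqref{eq:gadget} over $\zeta$ gives
\[
\chi^2(\D(h_{\vartheta'}),\D(h_\vartheta))\le b_1\|T\vartheta-T\vartheta'\|_{L^2}^2\le\epsilon b_2\|\vartheta-\vartheta'\|_{L^2}^2\le\epsilon\|f_{h_\vartheta}-f_{h_{\vartheta'}}\|^2.
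\]
This is A1, and \eqref{eq:ratio} again gives A2 and its reverse. By \eqref{eq:gadget}, $\F$ is a bi-Lipschitz image of the complete space $\Theta$, so it is closed.

The risk can be minimized separately for each $\zeta$. Its unique minimizer under $\D(h_\vartheta)$ is thus $h_{T\vartheta}$. Finally,
\[
\|f_{h_\vartheta}-f_{h_{T\vartheta}}\|^2\ge b_2\|\vartheta-T\vartheta\|_{L^2}^2,
\]
which is bounded away from zero. \qed

\subsection{Proof of Theorem~\ref{thm:opt}}\label{app:opt}

\subsubsection{Part (a)}

Here $K=N=|v|^2$ and $S=\ip{u-y}{v}^2$. We have $u-y\in V$ and $\sup_{u,y}|u-y|=\Delta$. A pair is therefore admissible exactly when $\alpha+\beta\Delta^2\le1$. The maximum of $4\alpha\beta$ under this constraint is $1/\Delta^2$. \qed

\subsubsection{Part (b)}

Choose two labels at distance $\Delta$, and let $e$ be the unit vector along their difference. Mix the uniform distribution on these two labels with a small amount of a finitely supported distribution whose mean is in $W$. The resulting distribution $\pi$ has mean $\bar y\in W$. Put $\kappa(y)=\ip{y-\bar y}{e}$ and $s^2=\E_\pi\kappa^2>0$. As the added mass tends to zero, $s^2\to\Delta^2/4$.

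For small $|t|$, the distribution $(1+t\kappa)\pi$ has mean $\bar y+tm$, where $m=\E_\pi[\kappa(y)(y-\bar y)]$. Note that $|m|\ge\ip me=s^2$. Let $u_t=\sigma^{-1}(\bar y+tm)$, and let $v$ be its derivative at $t=0$. Then $D\sigma(u_0)v=m$. Properness gives
\[
\E_\pi\bigl[(1+t\kappa(y))\ip{\nabla\ell(u_t,y)}{v}\bigr]=0.
\]
Differentiate at $t=0$, and evaluate $N,S,K$ at $(u_0,y,v)$. By Cauchy--Schwarz,
\[
0<\E_\pi K=-\E_\pi\bigl[\kappa(y)\ip{\nabla\ell(u_0,y)}{v}\bigr]\le s\sqrt{\E_\pi S}.
\]
On the other hand, any admissible pair satisfies
\[
\E_\pi K\ge\alpha|m|^2+\beta\,\E_\pi S\ge2\sqrt{\alpha\beta}\;s^2\sqrt{\E_\pi S}.
\]
Hence $4\alpha\beta\le1/s^2$. Letting $s^2\to\Delta^2/4$ finishes the proof. \qed

\subsubsection{Part (c)}

The loss $\hyp$ is affine in $y$, so its expectation is $\hyp(u,\bar y)$, where $\bar y$ is the mean label. For $s,t\in[0,1]$ we have
\begin{equation}\label{eq:rcs}
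1-st/3\ge\sqrt{1-s^2/3}\,\sqrt{1-t^2/3},
\end{equation}
since the squares of the two sides differ by $(s-t)^2/3$. Taking $s=|u|$ and $t=|\bar y|$ gives
\[
\hyp(u,\bar y)\ge3\sqrt{1-|\bar y|^2/3}=\hyp(\bar y,\bar y).
\]
So the loss is proper. The next lemma shows that the rescaled loss satisfies A3 and that $(\alpha,\beta)=(1/(2R^2),1/2)$ is admissible for it. This gives $\tau\ge1/R^2$.

\begin{lemma}
If $|u|\le1$, $|y|\le1$ and $|v|=1$, then
\[
2\,v^\top\nabla^2\hyp(u,y)\,v\ \ge\ 1+\ip{\nabla\hyp(u,y)}{v}^2.
\]
\end{lemma}

\begin{proof}
\emph{Coordinates.} Let $u_\perp$ be the component of $u$ orthogonal to $v$. Put $a=|u_\perp|$ and $m=\sqrt{1-a^2/3}$, and define the scalar $x$ by $u=u_\perp+mx\,v$. Set
\[
\eta=\ip yv,\quad b=\sqrt{1-\eta^2},\quad c=\sqrt{1-x^2/3},\quad z=1-x^2,\quad \nu=\frac{1-\ip{u_\perp}{y}/3}{m}.
\]
Then $m^2c^2=1-|u|^2/3\ge2/3$. Since $m\le1$, it follows that
\begin{equation}\label{eq:ranges}
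0\le z\le1,\qquad 1/m\le\sqrt{3/2}\;c,\qquad a^2c^2=3c^2-3m^2c^2\le z.
\end{equation}
Also $|\ip{u_\perp}{y}|\le ab$.

\emph{Reduction to a scalar inequality.} On the line through $u$ in direction $v$, the numbers $m,\nu,\eta$ are constant and $\hyp=(3\nu-\eta x)/c$. With $Z=\nu x-\eta$, differentiation gives
\[
\ip{\nabla\hyp}{v}=\frac{Z}{mc^3},\qquad v^\top\nabla^2\hyp\,v=\frac{\nu c^2+xZ}{m^2c^5}.
\]
The claim is therefore $2\nu c^3+2cxZ\ge m^2c^6+Z^2$. Since $m\le1$, it suffices to prove
\begin{equation}\label{eq:square}
(Z-cx)^2\le c^2x^2+2\nu c^3-c^6.
\end{equation}
Put $w=\nu-c$. The left side of \eqref{eq:square} is $(wx-\eta)^2\le1-b^2+2|wx|+w^2x^2$. Using $x^2=3(1-c^2)$, the right side is $1+\Pi+2wc^3$, where
\[
\Pi=3c^2-c^4-c^6-1=\frac{x^2(7+10z+z^2)}{27}\ \ge\ \frac{x^2(1+z)}{4}.
\]
So it suffices to prove
\begin{equation}\label{eq:goal}
2|wx|+w^2x^2-2wc^3\le b^2+\frac{x^2(1+z)}{4}.
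\end{equation}

\emph{The case $w<0$.} By \eqref{eq:rcs}, $\nu\ge(1-ab/3)/m\ge\sqrt{1-b^2/3}$. This last expression is concave in $b^2$, so comparing endpoints shows that it is at least $1-b^2/5$. Since $c\le1$, we get $|w|\le b^2/5$. The left side of \eqref{eq:goal} is then at most $5|w|\le b^2$.

\emph{The case $w\ge0$.} We have $c\le1-x^2/6=(5+z)/6$ and $\sqrt{3/2}-1\le9/40$. By \eqref{eq:ranges},
\[
w\le\sqrt{3/2}\;c\,(1+ab/3)-c\le\frac{3(5+z)}{80}+b\sqrt{z/6}\le w_0+b\sqrt{z/6},
\]
where $w_0=(4+z)/20\le1/4$. Therefore
\begin{align*}
w(1+w)&\le\tfrac54w_0+\tfrac32\,b\sqrt{z/6}+\tfrac16b^2\\
&\le\Bigl(\frac14+\frac z{16}\Bigr)+\Bigl(\frac{b^2}2+\frac{3z}{16}\Bigr)+\frac{b^2}6\ \le\ \frac{1+z}{4}+b^2,
\end{align*}
where the middle term was bounded by the AM--GM inequality. Bernoulli's inequality gives $c^3\ge1-x^2/2$, so
\[
2|x|-2c^3\le(1+x^2)-(2-x^2)\le x^2.
\]
The left side of \eqref{eq:goal} is thus at most $x^2w(1+w)\le x^2(1+z)/4+b^2$.
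\end{proof}

\subsubsection{Proof of Remark~\ref{rem:blind}}

Fix $u\in W$ and $y\in\Y$, and let $\pi$ be a finitely supported distribution with mean $u$. Mixing $\pi$ with weight $t$ on the point $y$ moves its mean to $u+tv$, where $v=y-u$. Differentiating the first-order condition of properness at $t=0^+$ gives
\[
\ip{\nabla\ell(u,y)}{u-y}=\E_{y'\sim\pi}K(u,y',v)\ge0.
\]
The same holds at every point of the segment $(y,u]$, which lies in $W$. So the slope of $\ell(\cdot,y)$ along this segment is nonnegative, and it increases at rate at least $\gamma$. Hence $M\ge\gamma|u-y|$. Taking the supremum gives $M\ge\gamma\Delta$. \qed

\subsection{Proofs of Propositions~\ref{prop:ce} and~\ref{prop:multi}}\label{app:props}

\begin{proof}[Proof of Proposition~\ref{prop:ce}]
It suffices to consider $v=1$. For $\sigma=\mathrm{id}$ and $y=1$, we have $K=S=1/u^2$ and $N=1$, so \eqref{eq:adm} reads $\alpha u^2+\beta\le1$. The label $0$ is symmetric. A pair is thus admissible exactly when $\alpha+\beta\le1$, which gives $\tau=1$.

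For the sigmoid, $K=\sigma'$, $N=(\sigma')^2$ and $S=(\sigma-y)^2$. Dividing by $\sigma'=\sigma(1-\sigma)$ turns \eqref{eq:adm} into
\[
\alpha\sigma'(u)+\beta e^{|u|}\le1\quad\text{for all }|u|<B.
\]
This forces $\alpha\le4$ and $\beta\le e^{-B}$, so $\tau\le16e^{-B}$. Conversely, $\sigma'(u)\le\min(1/4,e^{-|u|})$. Treating $|u|\le B/2$ and $|u|>B/2$ separately gives
\[
4\sigma'(u)+e^{|u|-B}\le1+4e^{-B/2}.
\]
So the pair $(4,e^{-B})/(1+4e^{-B/2})$ is admissible.

Finally, let $\ell$ be any proper loss for the sigmoid, and write $\ell_y=\ell(\cdot,y)$. Properness gives $(1-\sigma)\ell_0'+\sigma\ell_1'=0$. Differentiating,
\[
0<(1-\sigma)\ell_0''+\sigma\ell_1''=\sigma'(\ell_0'-\ell_1')=\sigma'\ell_0'/\sigma,
\]
so $\ell_0'>0$. An admissible pair satisfies $\ell_0''\ge\alpha(\sigma')^2$ and $(1/\ell_0')'\le-\beta$. Integrating the first inequality over $(-B,0)$ and the second over $(0,B)$ gives
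\[
\ell_0'(0)\ge\alpha\int_{-B}^0(\sigma')^2,\qquad \frac1{\ell_0'(0)}\ge\beta B.
\]
Multiply these. Since $\int_{-\infty}^0(\sigma')^2=\int_0^{1/2}t(1-t)\,dt=1/12$, we get $4\alpha\beta\le(48+o(1))/B$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:multi}]
For $t\in(0,1)$, let $r=\sqrt{t/(1-t)}$, so that $t=r^2/(1+r^2)$. Then
\[
\varphi'(t)=r,\qquad\varphi''(t)=\frac{(1+r^2)^2}{2r}>1.
\]
In particular the loss satisfies A3. Under class probabilities $\pi$, its expectation is
\[
\sum_j\bigl[\pi_j\varphi(1-u_j)+(1-\pi_j)\varphi(u_j)\bigr].
\]
Each term is convex and has zero derivative at $u_j=\pi_j$, so the loss is proper.

Define
\[
q(t)=\frac{\varphi'(t)^2}{\varphi''(t)-1}=\frac{2r^3}{(1+r^2)^2-2r}.
\]
We claim that $q(t)\le\frac83t$ and $q(t)\le3-\frac83t$. After clearing denominators, the first inequality becomes $4r^4-3r^3+8r^2-11r+4\ge0$. Sixteen times this polynomial equals
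\[
(8r^2-3r-2)^2+(151r^2-188r+60),
\]
and the last quadratic has negative discriminant. The second inequality becomes
\[
r^6-6r^5+11r^4-8r^3+19r^2-18r+9\ge0.
\]
This polynomial equals $r^4(r-3)^2+2r^2(r-2)^2+2r^2+9(r-1)^2$, which proves the claim.

Fix a label $e_i$. Put $t_i=1-u_i$, and $t_j=u_j$ for $j\ne i$. Since $\sum_{j\ne i}t_j=t_i$, the claim gives
\[
\sum_jq(t_j)\le\Bigl(3-\frac83t_i\Bigr)+\frac83\sum_{j\ne i}t_j=3.
\]
By Cauchy--Schwarz,
\[
S\le\Bigl(\sum_j\varphi'(t_j)|v_j|\Bigr)^2\le\Bigl(\sum_jq(t_j)\Bigr)\sum_j\bigl(\varphi''(t_j)-1\bigr)v_j^2\le3(K-N).
\]
So $(\alpha,\beta)=(1,1/3)$ is admissible, and $\tau\ge4/3$.
\end{proof}

\end{document}
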